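# Exact Feasibility of Risk-Aware Constrained Policy Improvement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Risk constraints in reinforcement learning (RL) concern whole trajectories, so algorithms often replace them with constraints at individual states. Yang, Jin, Tang and Fan state that one such replacement, Decomposed Constrained Policy Improvement (DCPI), keeps the tail risk of the updated policy below $d/(1-\delta)+D(\delta,\xi,T)$. Here $d$ is the threshold, $\delta$ limits the update, and $D$ is the value of an auxiliary optimization problem. This paper gives a short proof of the stronger bound $d$. At its top quantile level, DCPI constrains the worst-case future cost of the old policy. Since that policy tries every action, no other policy has a larger worst case. The proof needs no quantile decomposition, closeness of policies, or auxiliary optimization. We also examine the conventions that the published statement leaves open, and identify one combination under which it is false.

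## KEYWORDS

Constrained Reinforcement Learning, Conditional Value-at-Risk, Policy Improvement

## 1 INTRODUCTION

An agent in a safety-critical task must control rare expensive episodes as well as its average cost. Conditional Value-at-Risk (CVaR) [8] expresses this requirement, but does not say how to act at a given state. Yang et al. [10] address this with DCPI, which constrains the sum of a past-cost quantile and a future-cost quantile at each state. Their main theorem [10, Thm. 5.2] asserts that the resulting policy is approximately feasible.

However, the route described in [10] has several ingredients: a Fréchet–Hoeffding-type quantile inequality, a bound on the ratio of successive policies, a log-Lipschitz condition, and an optimization problem that defines the error term. This paper avoids them by using only the worst-case future cost, which the update cannot increase. The contributions are listed below.

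- We prove exact feasibility of DCPI (Thm. 4.2). The entire proof is Appendices A.1 and A.2, and it uses no result of [10].
- With a two-state example, we show that the bound is attained and that the quantile inequality of [10] fails as printed (Sec. 3).
- We settle the remaining readings of the published statement (Sec. 5).

The appendix of [10], which contains its proof and the formula for $D$, is not part of the proceedings text and was unavailable to us. Our target is therefore the published Thm. 5.2. The bound $d$ implies it for every nonnegative error term $D$.

## 2 PROBLEM FORMULATION

Consider a Markov decision process with time steps $0,\dots,T$, where $T\ge1$, initial state $s_0$, transition kernel $p$, costs $c(s,a)\ge0$ and threshold $d\ge0$. For a random variable $Y$, let
$$F_Y^{-1}(u)=\inf\{y:\Pr(Y\le y)\ge u\}.$$
Thus $F_Y^{-1}(1)$ is the essential supremum of $Y$. The *quantile level* of a realization $y$ is $\Pr(Y\le y)$, as in [10, Sec. 4.2].

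A policy draws $a_t\sim\pi(\cdot|x_t)$, where $x_t=(s_t,\tau_t)$ and $x_0=(s_0,1)$. Here $\pi(\cdot|x)$ is a mass function, or a density with respect to a fixed measure, and $\langle\pi(\cdot|x),f\rangle$ is the mean of $f$ under it. The backward cost $\overleftarrow C^\pi(x_t,a_t)$ is the cost of steps $0,\dots,t$, conditioned on $(x_t,a_t)$. The input $\tau_{t+1}$ is the quantile level of its realization [10, Lemma 5.1 and Alg. 1]. The future cost $C^\pi(x_t,a_t)$ is the cost of steps $t,\dots,T$.

Fix $\xi\in[0,1)$ and let $g_c=\gamma\mathbf 1_{[\xi,1]}$, whose integral is $H=\gamma(1-\xi)$. The risk of a policy is
$$J(\pi)=\mathbb E_{a_0\sim\pi(\cdot|x_0)}\Phi\big[C^\pi(x_0,a_0)\big],\qquad \Phi[Y]=\gamma\int_\xi^1F_Y^{-1}(u)\,du.$$
Since $F_Y^{-1}$ is nondecreasing and integrates to $\mathbb EY$,
$$\Phi[Y]\le H\,F_Y^{-1}(1),\qquad\text{and}\qquad \Phi[Y]\le\gamma\,\mathbb EY\quad\text{if }Y\ge0. \tag{1}$$

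**Definition 2.1 (DCPI [10]).** Given $\pi_k$, the policy $\pi_{k+1}$ maximizes the mean reward action-value of $\pi_k$ at each state, subject to
$$F^{-1}_{\overleftarrow C^{\pi_k}(x_{t-1},a_{t-1})}(\nu)+\Big\langle\pi_{k+1}(\cdot|x_t),\,F^{-1}_{C^{\pi_k}(x_t,\cdot)}(1-\nu+\tau)\Big\rangle\le b:=\frac d{\gamma H}. \tag{2}$$
The constraint is imposed for $1\le t\le T$, every transition $(x_{t-1},a_{t-1},x_t)$ with $x_t=(s_t,\nu)$, and every $\tau\in[\xi,\nu]$.

**The guarantee of Yang et al.** The hypotheses of [10, Thm. 5.2] are:

- $\pi_k(a|x)>0$ for all $x,a$;
- $\pi_{k+1}(a|x)/\pi_k(a|x)\in[1-\delta,1+\delta]$, where $\delta\in[0,1)$;
- $\log\pi(a|s,\tau)$ is $L$-Lipschitz in $\tau$ for each policy in the class, where $L=L_\delta\delta$.

For $g_c=\mathrm{Uniform}([\xi,1])$, the conclusion is
$$J(\pi_{k+1})\le\frac d{1-\delta}+D(\delta,\xi,T),\qquad\text{where } D\to0\text{ as }\delta\to0. \tag{3}$$

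**Conventions.** The paper [10] identifies $\Phi$ with CVaR, which corresponds to the *density scaling* $\gamma=1/(1-\xi)$. It also describes $g_c$ as $[0,1]$-valued, which suggests the *indicator scaling* $\gamma=1$. We consider both. In addition, the algorithm of [10] applies (2) at $t=0$, where the first term is $0$ and $\nu=1$. We call this the *initial constraint* and say explicitly when we use it.

## 3 LIMITATIONS OF THE QUANTILE DECOMPOSITION

A small Last-Step Gamble (LSG) environment shows what can be proved. Let $T=1$, $\xi\in(0,1)$ and $d>0$, and let all rewards be zero. There are two actions, *risky* and *safe*. At $s_0$, both cost $0$ and lead to $s_1$. At $s_1$, risky costs $M=b/(1-\xi)$ and safe costs $0$. Transitions out of $s_1$ lie beyond the horizon and may be chosen to make the state chain ergodic.

Let $\pi_k=\pi_{k+1}$ choose risky with probability $1-\xi$ on every input. The three hypotheses above hold for every $\delta$. Constraint (2) reads $(1-\xi)M\le b$, so it holds, and the policy solves DCPI because the rewards vanish. Its risk is
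$$J=HM=d/H.$$
This has three consequences.

First, $J=d$ under the density scaling, so no general bound below $d$ is possible.

Second, $J=d/(1-\xi)$ under the indicator scaling, however small $\delta$ is. Hence (3) is false for that scaling if the initial constraint is omitted.

Third, the decomposition in [10, Lemma 5.1] asserts that, along every trajectory,
$$F^{-1}_{C^\pi(x_0,a_0)}(\tau)\le F^{-1}_{\overleftarrow C^\pi(x_{t-1},a_{t-1})}(\nu)+F^{-1}_{C^\pi(x_t,a_t)}(1-\nu+\tau).$$
For $t=1$, $\nu=\tau=1$ and the safe action, this says $M\le0$. Averaging over $a_1$ gives $M\le(1-\xi)M$, which is also false. A proof must therefore avoid this inequality.

## 4 EXACT FEASIBILITY WITH WORST-CASE FUTURE COSTS

### 4.1 Worst-Case Future Cost

At any time step, write
$$W(x,a)=F^{-1}_{C^{\pi_k}(x,a)}(1).$$
This is the future-cost term of (2) when $\tau=\nu$.

**Lemma 4.1.** *Suppose $\pi_k(a|x)>0$ for all $x,a$. Let $x=(s,\nu)$ and $x'=(s,\nu')$ be inputs at the same time step. Then, for every policy $\pi$ and action $a$,*
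$$C^\pi(x',a)\le W(x,a)\quad\text{almost surely.}$$

In words, whatever can happen under $\pi$ can already happen under $\pi_k$. It does not matter that the two policies compute different quantile levels along the way. Appendix A.1 contains the proof.

### 4.2 Feasibility Guarantee

**Theorem 4.2 (Exact Feasibility).** *Suppose $\pi_k(a|x)>0$ for all $x,a$. Then*
$$J(\pi_{k+1})\le d$$
*in each of the following cases:*

*(a) $g_c$ has the density scaling and $\pi_{k+1}$ satisfies (2) at $t=1$;*

*(b) $g_c$ has either scaling and $\pi_{k+1}$ satisfies the initial constraint.*

*In particular, (3) holds with $D=0$.*

The proof, in Appendix A.2, sets $\nu=\tau=1$ in (2) and applies Lemma 4.1 and (1). Part (a) is the CVaR guarantee for DCPI as given in Definition 2.1. Part (b) covers the version whose constraints begin at $t=0$. Neither part assumes that $\pi_k$ is feasible, and neither uses the ratio bound, the Lipschitz condition or ergodicity.

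The result does not depend on including the endpoint $\tau=1$ in (2). Quantile functions are left-continuous, so that constraint follows from those with $\tau<1$ by monotone convergence.

Part (b) also holds for bounded costs of either sign. In part (a), nonnegativity is needed even for (3). Indeed, if the safe action at $s_1$ in LSG costs $-(1-\xi)M/\xi$, then (2) holds for every $M>0$, while $J=M$.

## 5 FEASIBILITY UNDER OTHER CONVENTIONS

One more convention is left open in [10]. Its Definition 2.1 conditions the accumulated cost on $s_t$ alone, whereas its algorithm conditions on the preceding step. We say that levels are *pooled* when both $\tau_t$ and the first term of (2) refer to the accumulated cost at time $t$ given $s_t$. Thm. 4.2(b) is unaffected by pooling. The next result covers what remains without the initial constraint, in the discrete setting in which [10] defines its backward chain.

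**Proposition 5.1.** *Let states and actions be countable, let $\pi_k>0$, and let $\pi_{k+1}$ satisfy (2) for $1\le t\le T$.*

*(a) With pooled levels and the density scaling, if $\pi_{k+1}$ is log-Lipschitz with coefficient $L$, then $J(\pi_{k+1})\le e^Ld$.*

*(b) With either kind of level and either scaling, every policy $\pi$ satisfies $\sum_{t<T}c(s_t,a_t)\le b$ almost surely. If the cost at step $T$ does not depend on the action, then also $J(\pi)\le d$.*

Appendix A.3 contains the proof. Part (a) gives (3) with the explicit error $D=(e^{L_\delta\delta}-1)d$, independent of $\xi$ and $T$. This is the only case in which our error is nonzero, and we cannot compare it numerically with the $D$ of [10]. Table 1 collects the results.

**Table 1: The guarantee under each convention.**

| Initial constraint | Scaling | Levels | Result |
|---|---|---|---|
| imposed | either | either | $J\le d$ |
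| omitted | density | as in Sec. 2 | $J\le d$, and this is attained |
| omitted | density | pooled | $J\le e^Ld$ |
| omitted | indicator | either | (3) is false in general; $J\le d$ if the last cost is action-independent |

## 6 RELATED WORKS

Guarantees for constrained policy updates usually estimate how much the cost changes between nearby policies. Achiam et al. [1] do this for expected costs, and Kim and Oh [5] for a Gaussian approximation of CVaR. Other works reformulate spectral risk constraints using duality and state augmentation [4, 7]. Hau et al. [3] give counterexamples to risk-level decompositions of CVaR, although those decompositions differ from the one in Sec. 3.

The closest works are [9, 10]. Satija et al. [9] introduce state-level constraints built from backward value functions, and show that an update that is small in total variation preserves expected-cost feasibility. Yang et al. [10] extend the construction to quantiles. The policy class, DCPI and the target theorem are theirs. Our tools are also standard. The likelihood ratio in Appendix A.1 is that of off-policy evaluation [6], and the dependence of worst-case costs on supports alone is familiar from almost-sure constraints [2]. What this paper adds is the observation that these facts, applied at the top quantile level, suffice for DCPI.

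## 7 CONCLUSION AND DISCUSSION

The feasibility guarantee for DCPI follows, with no error term, from one support argument at one time step. The argument also shows how strong the original hypotheses are. By Prop. 5.1(b), if $\pi_k>0$ and all constraints (2) can be met, then every policy already keeps its cost before the last step at most $b$. The guarantee therefore says little about repairing a badly infeasible policy. Like the original statement, it concerns the exact constraints and does not cover a sampled Lagrangian implementation with learned critics.

## REFERENCES

[1] Joshua Achiam, David Held, Aviv Tamar, and Pieter Abbeel. 2017. Constrained Policy Optimization. In *ICML*.

[2] Agustin Castellano, Hancheng Min, Juan Bazerque, and Enrique Mallada. 2021. Reinforcement Learning with Almost Sure Constraints. arXiv:2112.05198.

[3] Jia Lin Hau, Erick Delage, Mohammad Ghavamzadeh, and Marek Petrik. 2023. On Dynamic Programming Decompositions of Static Risk Measures in Markov Decision Processes. arXiv:2304.12477.

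[4] Dohyeong Kim, Taehyun Cho, Seungyub Han, Hojun Chung, Kyungjae Lee, and Songhwai Oh. 2024. Spectral-Risk Safe Reinforcement Learning with Convergence Guarantees. In *NeurIPS*.

[5] Dohyeong Kim and Songhwai Oh. 2023. TRC: Trust Region Conditional Value at Risk for Safe Reinforcement Learning. arXiv:2312.00344.

[6] Doina Precup, Richard S. Sutton, and Satinder Singh. 2000. Eligibility Traces for Off-Policy Policy Evaluation. In *ICML*.

[7] Kai Ren, Tingting Ni, and Maryam Kamgarpour. 2026. A Unified Approach to Risk-constrained Reinforcement Learning. arXiv:2612.07728.

[8] R. Tyrrell Rockafellar and Stanislav Uryasev. 2002. Conditional Value-at-Risk for General Loss Distributions. *Journal of Banking & Finance* 26, 7, 1443–1471.

[9] Harsh Satija, Philip Amortila, and Joelle Pineau. 2020. Constrained Markov Decision Processes via Backward Value Functions. In *ICML*.

[10] Zhaoxing Yang, Haiming Jin, Yao Tang, and Guiyun Fan. 2024. Risk-Aware Constrained Reinforcement Learning with Non-Stationary Policies. In *AAMAS*.

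## A PROOFS

### A.1 Proof of Lemma 4.1

Start both policies from $(s_t,a_t)=(s,a)$, with any fixed pasts. Along a continuation $(s_{t+1},a_{t+1},\dots,s_T,a_T)$, the levels $\tau_u$ of $\pi_k$ and $\tau'_u$ of $\pi$ are determined by the history before $a_u$. Both processes use the kernel $p$. Hence the law of the continuation under $\pi$ has density
$$\prod_{u=t+1}^T\frac{\pi(a_u|s_u,\tau'_u)}{\pi_k(a_u|s_u,\tau_u)}$$
with respect to its law under $\pi_k$. The event $\sum_{u=t}^Tc(s_u,a_u)>W(x,a)$ has probability zero under $\pi_k$, by the definition of $W$. It therefore has probability zero under $\pi$. ∎

### A.2 Proof of Theorem 4.2

**(a)** Fix $a_0$. Under any policy, the backward cost at $(x_0,a_0)$ is the constant $c(s_0,a_0)$. Its quantile level is $1$, so $x_1=(s_1,1)$. Lemma 4.1, followed by (2) with $t=1$ and $\nu=\tau=1$, gives
$$\mathbb E\big[C^{\pi_{k+1}}(x_0,a_0)\,\big|\,s_1\big]\le c(s_0,a_0)+\big\langle\pi_{k+1}(\cdot|x_1),W(x_1,\cdot)\big\rangle\le b.$$
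Average over $s_1$ and apply the second bound in (1). Since $H=1$,
$$\Phi\big[C^{\pi_{k+1}}(x_0,a_0)\big]\le\gamma b=d.$$
Averaging over $a_0$ gives $J(\pi_{k+1})\le d$.

**(b)** The first bound in (1), Lemma 4.1 and the initial constraint with $\tau=1$ give
$$J(\pi_{k+1})\le H\big\langle\pi_{k+1}(\cdot|x_0),W(x_0,\cdot)\big\rangle\le Hb=d/\gamma\le d.\qquad∎$$

### A.3 Proof of Proposition 5.1

Call a history $h=(s_0,a_0,\dots,s_t)$ *possible* if all its transitions have positive probability, and let $z(h)$ be its accumulated cost. Every policy generates only possible histories, and $\pi_k$ gives each of them positive probability.

Fix $t\ge1$ and compute levels under $\pi_k$. Group the possible histories by $s_t$ if levels are pooled, and by $(x_{t-1},a_{t-1},s_t)$ otherwise. In the latter case, the extra conditioning on $s_t$ does not change the law of $z$, by the Markov property of $p$.

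Let $F$ be the conditional distribution function of $z$ in a group. The level of $h$ is $F(z(h))$. Because $z(h)$ is an atom, the first term of (2) is $F^{-1}(F(z(h)))=z(h)$.

The levels in a group have supremum $1>\xi$. Thus each $h$ shares its group with some $h^*$ whose level $\nu^*$ is at least $\xi$ and whose cost satisfies $z(h^*)\ge z(h)$. Indeed, take $h^*=h$ if its level is at least $\xi$, and otherwise take any member with such a level. Applying (2) to $h^*$ with $\tau=\nu^*$ yields
$$z(h)+\big\langle\pi_{k+1}(\cdot|x^*),W(x^*,\cdot)\big\rangle\le b,\qquad x^*=(s_t,\nu^*). \tag{4}$$

**(a)** Take $t=1$. Whatever level $\nu'$ the new policy receives at $s_1$, the log-Lipschitz condition gives $\pi_{k+1}(a|s_1,\nu')\le e^L\pi_{k+1}(a|x^*)$. Lemma 4.1, nonnegativity of costs and (4) then give
$$\mathbb E\big[C^{\pi_{k+1}}(x_0,a_0)\,\big|\,s_1\big]\le e^Lb.$$
By (1), $J(\pi_{k+1})\le\gamma e^Lb=e^Ld$.

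**(b)** Take $t=T$, where $W(x^*,a)=c(s_T,a)\ge0$. Then (4) gives $z(h)\le b$ for every possible $h$. If $c(s_T,a)$ does not depend on $a$, the left side of (4) is the total cost of the trajectory. By (1), every policy then satisfies $J(\pi)\le Hb\le d$. ∎
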